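# Least Squares over Spline Superpositions Can Miss the Univariate Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Coppejans (2000) estimates a function of $d$ regressors by least squares over sums of $2d+1$ superpositions of cubic splines. His main theorem asserts the univariate $L_2$ rate $n^{-q/(2q+1)}$ when the components have $q$ derivatives. We show that this is false for every $d\ge2$ and $q=2,3$.

Take uniform regressors, normal errors, and a regression function that leaves five of the terms unused, such as zero. With the prescribed number of knots, the error has exact order $n^{-q/(2q+1)}\sqrt{\log n}$. If generalized cross-validation chooses the number of knots without restriction, the exact order is $n^{-1/3}$. Even an oracle choice has worst-case rate $(\log n/n)^{q/(2q+1)}$ over the model class. The cause is that five superpositions can cancel exactly, leaving many narrow spikes whose positions are free.

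Under symmetric errors with tail index $p>2$, we prove an upper bound with the additional term $n^{-1/2+1/(2p)}$. When that term dominates and $d\ge16$, it is attained for some distribution of the regressors. With four uniform regressors and errors of finite variance, the estimator can be polynomially slower than ordinary four-dimensional spline regression.

KEY WORDS: Curse of Dimensionality, Kolmogorov Superposition, B-splines, Lower Bounds, Generalized Cross-Validation.

## 1 Introduction

Applied researchers often have several regressors and little guidance about functional form. Unrestricted nonparametric regression then converges slowly (Stone, 1982). One remedy is to build the regression function from functions of one variable and to estimate each by a spline. The number of coefficients then grows as it would with a single regressor, and it is tempting to conclude that the estimator is as accurate as a univariate one. This paper shows that the conclusion can fail, and determines by how much.

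Specifically, let $y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, with $x_i\in[0,1]^d$. Motivated by the representation theorem of Kolmogorov (1957), Coppejans (2000) considers functions of the form

$$\sum_{k=1}^{2d+1} g_k\big(\lambda_{1,k}\phi_k(x_1)+\cdots+\lambda_{d,k}\phi_k(x_d)\big), \tag{1}$$

where each $\phi_k$ is non-decreasing. His estimator, Lin-Supe, minimizes the sum of squares over cubic splines $g_k$ and $\phi_k$ with $r$ equal knot intervals. His Theorem 3 asserts that the $L_2$ error is $O_P(n^{-q/(2q+1)})$ when the true components have $q\le3$ derivatives and $r$ is of order $n^{1/(2q+1)}$. All our references are to the 2000 text.

That proof uses a metric entropy of order $r\log(1/t)$, which by itself leaves a logarithm in the rate. For ordinary regression splines the logarithm disappears because they form a linear space. We show that here it does not. With uniform regressors, normal errors, $f=0$ and $r\to\infty$, the squared error has exact order $D_r/n$, where

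$$D_r=\begin{cases} r\,\{1+\log(n^{1/3}/r)\}, & r\le n^{1/3},\\ n^{1/3}, & n^{1/3}<r\le n.\end{cases} \tag{2}$$

So the estimator behaves as if it had $D_r$ parameters, although it has only $O(r)$. This contradicts the asserted rate for $q=2,3$, though not for $q=1$.

The discrepancy becomes polynomial in two situations. First, generalized cross-validation charges only for the nominal parameters, so it overfits. Second, the estimator can chase individual outliers, so for $q=3$ a tail index below seven can lower the exponent. Ordinary spline regression needs only a finite variance (Newey, 1997).

Several earlier results are close to ours. Horowitz and Mammen (2007) obtain the univariate rate in nested additive models by penalizing roughness, which Lin-Supe does not do. Liu, Chatzi and Lai (2025, Remark B.4) prove an upper bound with a logarithm for a related sieve of composed splines, and leave open whether the logarithm can be removed. We answer the corresponding question for Lin-Supe.

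The idea that redundant units overfit by forming a spike is known for neural networks of fixed size, where Fukumizu (2003) shows that the log likelihood ratio can grow at least like $\log n$. Shen, Han and Han (2020) determine when splines with free knots incur a logarithm. Birgé and Massart (2007) show that penalties proportional to dimension fail when there are too many models. In our problem all knots are fixed and equally spaced, and the number of terms is fixed. The new point is that five terms nevertheless produce on the order of $r$ independently movable spikes.

For heavy tails, the term $n^{-1/2+1/(2p)}$ and the method of passing from random signs to general errors are due to Han and Wellner (2019), who prove sharpness for specially constructed classes. We show that the term occurs for this sieve.

Section 2 constructs the spikes and derives the exact rate. Section 3 treats the choice of $r$, and Section 4 treats heavy tails. Section 5 discusses remedies and limitations.

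## 2 Estimator

Fix $d\ge2$, $q\in\{2,3\}$ and $L>0$, and put $K=2d+1$.

**DEFINITION 1** Let $\mathcal H$ be the set of functions (1) such that

- $\lambda_{j,k}\ge0$ and $\sum_j\lambda_{j,k}=1$;
- $\phi_k$ is continuous and non-decreasing, with $\phi_k(0)=0$ and $\phi_k(1)=1$;
- $g_k$ is bounded by $L$ and has Lipschitz constant at most $L$.

The sieve $\Omega_r\subset\mathcal H$ is obtained by requiring every $g_k$ and $\phi_k$ to be a cubic spline with knots at the multiples of $1/r$. The estimator $\hat f_r$ is any minimizer of $\sum_i[y_i-h(x_i)]^2$ over $h\in\Omega_r$.

This is Lin-Supe with $r-1$ interior knots. Separate bounds on $g_k$ and $g_k'$ would change only the constants. A term is called *unused* if its $g_k$ is zero.

We begin with the construction. Let

$$B(u)=\frac16\sum_{k=0}^4(-1)^k\binom4k(u-k)_+^3$$

be the cubic B-spline supported on $[0,4]$. It is at least $1/6$ on $[1,3]$. Let $B_2$ be the quadratic B-spline on $[0,3]$, so that $0\le B_2\le3/4$ and $B'(u)=B_2(u)-B_2(u-1)$. Define

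$$\chi(u)=\sum_{i=0}^3B(u-i),\qquad G(u)=6\sum_{i=0}^3\binom{i+3}{3}B(u-3-i).$$

The function $\chi$ takes values in $[0,1]$, is supported on $[0,7]$, equals one on $[3,4]$, and satisfies $|\chi'|\le3/4$. The function $G$ is supported on $[3,10]$. It equals $(u-3)_+^3$ for $u\le7$, because $u_+^3=6\sum_{i\ge0}\binom{i+3}{3}B(u-i)$.

Take integers $0\le j<J$. Put $w=1/(4J)$ and $\sigma_k(j)=(4j+k)w\in[0,1]$ for $k=0,\ldots,4$. Each map $u\mapsto u-\sigma_k(j)\chi(u)$ has derivative in $[1/4,7/4]$ and is the identity outside $[0,7]$. We claim that

$$\sum_{k=0}^4(-1)^k\binom4k\,G\big(u-\sigma_k(j)\chi(u)\big)=6w^3B\big(4J(u-3)-4j\big)\quad\text{for all }u. \tag{3}$$

The right side is supported in $[3,4]$. There are four cases.

- If $u\le3$, every argument of $G$ is at most 3, so the left side vanishes.
- If $3\le u\le4$, then $\chi(u)=1$, and (3) is the definition of $B$ after rescaling.
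- If $4\le u\le7$, the five arguments are equally spaced and lie in $[3,7]$. The left side is a fourth difference of a cubic polynomial, so it vanishes.
- If $u\ge7$, the five arguments coincide, and the coefficients sum to zero.

The construction can be repeated every ten knot intervals, with a new position and height each time. Let $S=r/\ell\ge10$ for a positive integer $\ell$. For $0\le b<\lfloor S/10\rfloor$, choose $j_b\in\{0,\ldots,J-1\}$ and a real number $a_b$. For $k=0,\ldots,4$, set

$$\phi_k(t)=t-\frac1S\sum_b\sigma_k(j_b)\chi(St-10b),\qquad g_k(t)=(-1)^k\binom4k\sum_b\frac{a_b}{6w^3}\,G(St-10b).$$

These are cubic splines with knots at multiples of $1/r$. Each $\phi_k$ is increasing, fixes 0 and 1, and maps each block $[10b/S,10(b+1)/S]$ onto itself. Both $|g_k|$ and $|g_k'|$ are at most an absolute constant times $SJ^3\max_b|a_b|$. Putting all the weight on the first regressor and applying (3) in each block proves the next theorem.

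**THEOREM 1** Let $\psi_{b,j}(x)=B\big(4J(Sx_1-10b-3)-4j\big)$. There is a $c_0>0$, depending only on $L$, such that $\sum_ba_b\psi_{b,j_b}$ belongs to $\Omega_r$ and uses at most five terms whenever $\max_b|a_b|\le c_0/(SJ^3)$.

We now turn to the statistical model.

**DEFINITION 2** Let $\mathcal F\subset\mathcal H$ consist of the functions with $g_k,\phi_k\in C^q[0,1]$ and $\phi_k'>0$, subject to the following bounds. Both $|g_k|$ and $|g_k'|$ are at most a fixed positive constant smaller than $L$. All other derivatives of $g_k$ and $\phi_k$ up to order $q$ are bounded by a fixed constant larger than one.

**ASSUMPTION 1** The $x_i$ are iid uniform on $[0,1]^d$. The $\epsilon_i$ are iid standard normal and independent of the regressors.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $r$, and $\asymp$ means equality up to such constants. Write

$$\|u\|^2=E\,u(x)^2,\qquad |u|_n^2=\sum_iu(x_i)^2,\qquad \langle\epsilon,u\rangle=\sum_i\epsilon_iu(x_i).$$

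The estimator maximizes over $\Omega_r$ the *gain*

$$\Gamma(h)=\sum_i\epsilon_i^2-\sum_i[y_i-h(x_i)]^2=2\langle\epsilon,h-f\rangle-|h-f|_n^2.$$

The quantity $D_r$ in (2) is non-decreasing in $r$ and at least $(\log n)/3$. Also, $D_r/\log n\to\infty$ when $r,n\to\infty$.

For large $r$, every $f\in\mathcal F$ has an approximation $f_r\in\Omega_r$, with the same unused terms, such that

$$\sup|f_r-f|\le Cr^{-q}. \tag{4}$$

Indeed, some cubic spline approximates $g_k$ within $Cr^{-q}$ while its derivative approximates $g_k'$ within $Cr^{1-q}$ (Schumaker, 1981, Corollary 6.21). Some non-decreasing cubic spline approximates $\phi_k$ within $Cr^{-q}$ (DeVore, 1977), and an affine rescaling restores the end values.

Three lemmas lead to the rate. The first compares sample and population norms. A parameter count would leave a remainder of order $r\log n$, as large as the effect we wish to detect. Monotonicity reduces the remainder to $\log n$.

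**LEMMA 1** Let $\mathcal U=\mathcal H-\mathcal H$ and $U=2KL$. Let the regressors be iid with any distribution $P$ on $[0,1]^d$.

(a) Fix $m\ge1$, $0<\eta\le U$ and $z\ge0$, and put $R=C\{\eta^{-1}\log(m+1)+z\}$. With probability at least $1-8e^{-z}$, every $u\in\mathcal U$ satisfies

$$\#\{i\le m:|u(x_i)|>\eta\}\le2mP(|u|>\eta/2)+R,$$

$$mP(|u|>\eta)\le2\,\#\{i\le m:|u(x_i)|>\eta/2\}+R.$$

(b) With probability at least $1-C/n$, every $u\in\mathcal U$ satisfies

$$|u|_n^2\le Cn\|u\|^2+C\log n,\qquad n\|u\|^2\le C|u|_n^2+C\log n.$$

**Proof** Let $N=\lceil 8KL(d+1)/\eta\rceil$. In each of the $2K$ terms of $u$, round every $\lambda_{j,k}\phi_k$ down to a multiple of $1/N$. Round the values of $g_k$ on $\{0,1/N,\ldots,1\}$ down to multiples of $L/N$. The resulting function $\tilde u$ is uniformly within $\eta/4$ of $u$, so

$$\{|u|>\eta\}\subset\{|\tilde u|>3\eta/4\}\subset\{|u|>\eta/2\}.$$

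There are at most $(2N+1)3^N$ rounded outer functions. A rounded inner function is determined by $N$ thresholds, so it has at most $(2m+1)^N$ restrictions to $2m$ given points. Hence the middle sets above cut out at most $V$ subsets of any $2m$ points, where $\log V\le C\eta^{-1}\log(m+1)$.

Let $P_m$ be the empirical measure. For such a family of sets $A$, the relative deviation inequalities of Vapnik and Chervonenkis state that each of

$$\sup_A\frac{P(A)-P_m(A)}{\sqrt{P(A)}},\qquad \sup_A\frac{P_m(A)-P(A)}{\sqrt{P_m(A)}}$$

exceeds $t$ with probability at most $4Ve^{-mt^2/4}$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Outside these events, $P(A)\le2P_m(A)+t^2$ and $P_m(A)\le2P(A)+t^2$. Taking $mt^2=4(\log V+z)$ proves (a).

For (b), apply (a) with $m=n$ and $z=2\log n$ at the levels $\eta_l=U2^{-l}$, $1\le l\le\lceil\log_2n\rceil$. Pointwise,

$$u^2\le U^2n^{-2}+4\sum_l\eta_l^2\,1(|u|>\eta_l),\qquad \sum_l\eta_l^2\,1(|u|>\eta_l/2)\le6u^2.$$

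Multiply the inequalities in (a) by $\eta_l^2$ and sum. The remainders total at most $C\sum_l(\eta_l+\eta_l^2)\log n\le C\log n$. □

The second lemma shows that a large gain determines the order of the error.

**LEMMA 2** Suppose that Assumption 1 holds and $f\in\mathcal H$. With probability at least $1-C/n$, for all $r\le n$ and all $h\in\Omega_1\cup\cdots\cup\Omega_r$,

$$\Gamma(h)\le D_r\{C(v+\sqrt v)-v^2\},\qquad v=|h-f|_n/\sqrt{D_r}. \tag{5}$$

Fix $c_1>0$. On this event and the event in Lemma 1(b), if $D_r/\log n$ is large enough, then

$$\Gamma(h)\ge c_1D_r\quad\text{implies}\quad\|h-f\|^2\asymp D_r/n. \tag{6}$$

**Proof** Let $\mathcal N$ denote covering numbers. Monotone functions with values in $[0,1]$ have $L_2$ entropy at most $C/t$ under every probability measure. Bounded Lipschitz functions on $[0,1]$ have uniform entropy at most $C/t$ (van der Vaart and Wellner, 1996, Theorems 2.7.5 and 2.7.1). A member of $\mathcal H$ depends in a Lipschitz way on its components $g_k$ and $\lambda_{j,k}\phi_k$. Therefore $\log\mathcal N(t,\mathcal H,L_2(P_n))\le C/t$.

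The sieve also satisfies

$$\log\mathcal N(t,\Omega_r,\sup)\le Cr\log\{e+1/(rt)\}. \tag{7}$$

To see this, note that the supremum of a cubic spline is at most a constant times its largest absolute value at the $\nu=3r+1$ points $i/(3r)$. Each component is bounded and has total variation at most $C$. Round its values at these points to multiples of $t$. In units of $t$, the first value and the successive differences form an integer vector with $\ell_1$ norm at most $M=\lceil C/t\rceil+\nu$. There are at most $2^\nu\binom{M+\nu}{\nu}$ such vectors, which gives (7).

Put $\delta=\sqrt{D_r/n}$. If $r\ge n^{1/3}$, then $D_r\delta=1$. If $r<n^{1/3}$, then $1/(r\delta)\le(n^{1/3}/r)^{3/2}$ and $e+1/(rt)\le\{e+1/(r\delta)\}(1+\delta/t)$. In both cases,

$$\log\mathcal N(t,\Omega_r,L_2(P_n))\le CD_r(1+\delta/t).$$

Condition on the regressors, and consider the supremum of $\langle\epsilon,h-f\rangle$ over $h\in\Omega_r$ with $|h-f|_n\le v\sqrt{D_r}$. By Dudley's entropy integral, its mean is at most

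$$C\sqrt n\int_0^{v\delta}\sqrt{D_r(1+\delta/t)}\,dt\le CD_r(v+\sqrt v).$$

Take $v=2^j$ with $j$ an integer. Since $\mathcal H$ is bounded, only $j\le C\log n$ is needed. By Gaussian concentration, the supremum exceeds its mean by more than $v\{2D_r(2\log n+|j|)\}^{1/2}$ with probability at most $n^{-2}e^{-|j|}$. This deviation is also at most $CD_r(v+\sqrt v)$. A union bound over $j$ and $r$ gives

$$\langle\epsilon,h-f\rangle\le C\big(D_r^{1/2}|h-f|_n+D_r^{3/4}|h-f|_n^{1/2}\big).$$

The right side is non-decreasing in $r$, so (5) follows.

If $\Gamma(h)\ge c_1D_r$, then $c_1+v^2\le C(v+\sqrt v)$. This bounds $v$ away from zero and infinity, and Lemma 1(b) gives (6). □

The third lemma supplies the gain.

**LEMMA 3** Suppose that Assumption 1 holds, $n$ is large and $10\le r\le n$. With probability at least $1-n^{-2}-e^{-c\min(r,n^{1/3})}$, some $h\in\Omega_r$ with at most five terms satisfies $\langle\epsilon,h\rangle-|h|_n^2\ge cD_r$.

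**Proof** Let $\kappa>0$ be a small constant. In Theorem 1 take

$$\ell=\lceil r/(\kappa n^{1/3})\rceil,\qquad S=r/\ell,\qquad Q=n/S^3\ge\kappa^{-3},\qquad J=\lfloor Q^{1/9}\rfloor\ge2.$$

If $r\le\kappa n^{1/3}$, then $S=r$. Otherwise $S\ge\kappa n^{1/3}/2$. In either case $S\log J\ge cD_r$.

Each $\psi_{b,j}$ is at least $1/6$ on a set of probability $1/(2JS)$, and $JS\le n^{1/3}$. By Chernoff's bound, with probability at least $1-n^{-2}$ we have $|\psi_{b,j}|_n^2\ge n/(144JS)$ for all $b$ and $j$. Condition on such regressors.

No two of the $\psi_{b,j}$ are nonzero at the same point. Hence the variables $Z_{b,j}=\langle\epsilon,\psi_{b,j}\rangle/|\psi_{b,j}|_n$ are independent standard normals. Call block $b$ successful if $Z_{b,j_b}\ge\sqrt{\log J}$ for some $j_b$. The probability of success is positive for each $J\ge2$ and tends to one with $J$, so it is bounded below. At least $cS$ blocks therefore succeed, except with probability $e^{-cS}$.

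Set $a_b=\sqrt{\log J}/(2|\psi_{b,j_b}|_n)$ in successful blocks, and $a_b=0$ elsewhere. Then

$$SJ^3|a_b|\le6J^4Q^{-1/2}\le6Q^{-1/18}\le c_0$$

when $\kappa$ is small, so Theorem 1 applies to $h=\sum_ba_b\psi_{b,j_b}$. Each successful block contributes at least $(\log J)/4$ to $\langle\epsilon,h\rangle-|h|_n^2$. □

**THEOREM 2** Suppose that Assumption 1 holds and that $f\in\mathcal F$ has at least five unused terms. Let $r\to\infty$ with $r\le n$. Unless $f=0$, suppose also that $r\ge cn^{1/(2q+1)}$. Then, with probability tending to one,

$$\|\hat f_r-f\|^2\asymp D_r/n.$$

In particular, if $r\asymp n^{1/(2q+1)}$, then $\|\hat f_r-f\|\asymp n^{-q/(2q+1)}\sqrt{\log n}$.

**Proof** Take $f_r$ from (4), with $f_r=0$ if $f=0$, and put $\Delta=f_r-f$. Then $|\Delta|_n^2=o(D_r)$ and $\langle\epsilon,\Delta\rangle=o_P(D_r)$. Place the function $h$ of Lemma 3 in the unused terms of $f_r$. With probability tending to one,

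$$\Gamma(\hat f_r)\ge\Gamma(f_r+h)\ge2\{\langle\epsilon,h\rangle-|h|_n^2\}+2\{\langle\epsilon,\Delta\rangle-|\Delta|_n^2\}\ge cD_r, \tag{8}$$

where $c$ is the constant of Lemma 3. Now apply (6). □

The function $f=0$ is thus a counterexample to Theorem 3 of Coppejans (2000) for every $d\ge2$. So is every one-term member of $\mathcal F$ when $d\ge3$, and every additive model built from $d$ terms when $d\ge4$.

## 3 Knot Selection

In practice $r$ is chosen from the data. Coppejans (2000) uses generalized cross-validation, which minimizes

$$\mathrm{GCV}(r)=\frac{\mathrm{RSS}(r)}{(1-\pi_r/n)^2}.$$

Here $\mathrm{RSS}(r)$ is the residual sum of squares of $\hat f_r$, and $\pi_r=K(2r+d+3)$ is the number of parameters. His theoretical discussion confines the search to a bounded window around the prescribed $r$, and Theorem 2 applies to every value in such a window. A researcher who does not know $q$ will search more widely. The error is then of the same order as at the largest value searched.

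**THEOREM 3** Suppose that Assumption 1 holds and that $f\in\mathcal F$ has at least five unused terms. Let $\hat r$ minimize GCV over $1\le r\le\bar r$, where $\bar r\ge n^{1/(2q+1)}$ and $\pi_{\bar r}<n$. Then, with probability tending to one,

$$\|\hat f_{\hat r}-f\|^2\asymp D_{\bar r}/n.$$

In particular, if $\bar r\ge n^{1/3}$, then $\|\hat f_{\hat r}-f\|\asymp n^{-1/3}$.

**Proof** Let $r_0=\min(\bar r,\lfloor\kappa_1n^{1/3}\rfloor)$ for a small constant $\kappa_1$. With probability tending to one, (8) holds at $r_0$ and $\mathrm{RSS}(r_0)\le\sum_i\epsilon_i^2\le2n$. On this event,

$$\mathrm{RSS}(\hat r)\le\mathrm{GCV}(\hat r)\le\mathrm{GCV}(r_0)\le\mathrm{RSS}(r_0)+Cr_0.$$

Hence $\Gamma(\hat f_{\hat r})\ge cD_{r_0}-Cr_0$, where neither constant depends on $\kappa_1$. Since $D_{r_0}\ge r_0\log(1/\kappa_1)$, a small $\kappa_1$ makes this at least $cD_{r_0}/2$. Also $D_{r_0}\asymp D_{\bar r}$. Apply (6) with $r=\bar r$. □

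A better choice of $r$ removes the polynomial loss. In the worst case over $\mathcal F$, no choice removes the logarithm, even one made with knowledge of the regression function.

**THEOREM 4** Suppose that Assumption 1 holds, and let $\rho_n=(\log n/n)^{q/(2q+1)}$. There are regression functions $f^{(n)}\in\mathcal F$ under which

$$\Pr\Big(\min_{r\le n}\|\hat f_r-f^{(n)}\|\ge c\rho_n\Big)\to1.$$

Conversely, with $r_*=\lceil(n/\log n)^{1/(2q+1)}\rceil$, we have $\Pr(\|\hat f_{r_*}-f\|\le C\rho_n)\to1$ uniformly over $f\in\mathcal F$.

**Proof** Note that $D_{r_*}\asymp nr_*^{-2q}\asymp n\rho_n^2$. Put $m=2(K+1)r_*$ and

$$f^{(n)}(x)=\gamma m^{-q}\sin(2\pi mx_1).$$

This belongs to $\mathcal F$ when the constant $\gamma$ is small.

First let $r\le r_*$, and fix $x_2,\ldots,x_d$. The argument of each $g_k$ is non-decreasing in $x_1$, so it passes each outer knot at most once. Every $h\in\Omega_r$ is therefore a piecewise polynomial in $x_1$, of degree at most nine, with at most $(K+1)r$ breakpoints. At least half of the $m$ periods of the sine have no breakpoint in their interior. One period of a sine has positive $L_2$ distance from the polynomials of degree nine. Rescaling and integrating gives $\|h-f^{(n)}\|\ge c\gamma m^{-q}\asymp\rho_n$.

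Next let $r_*<r\le n$. By a union bound, the conclusion of Lemma 3 holds for all these $r$ at once, with probability tending to one. Use the inequality in (8) with $f_r$ replaced by zero and $\Delta=-f^{(n)}$. We have $|\Delta|_n^2\le C\gamma^2D_{r_*}$ and $\langle\epsilon,\Delta\rangle=o_P(D_{r_*})$. For small $\gamma$, this gives $\Gamma(\hat f_r)\ge cD_r$ for all these $r$. By (6), $\|\hat f_r-f^{(n)}\|^2\ge cD_{r_*}/n$.

For the converse, (4) gives $\Gamma(\hat f_{r_*})\ge\Gamma(f_{r_*})\ge-CD_{r_*}$ with probability tending to one, uniformly in $f$. Then (5) bounds $v$, and Lemma 1(b) completes the proof. □

## 4 Heavy Tails

The theorem in Coppejans (2000) allows any distribution of bounded regressors, and asks of the errors only that $E[\epsilon|x]=0$. We now replace Assumption 1 by the following.

**ASSUMPTION 2** The $x_i$ are iid on $[0,1]^d$. The $\epsilon_i$ are iid, symmetric and independent of the regressors, with $\Pr(|\epsilon|>t)\le Ct^{-p}$ for some $p>2$ and all $t>0$.

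The lower bound uses more structure. Call a distribution $\mu$ on $[0,1]$ *$\alpha$-regular* if $\mu([z-t,z+t])\asymp t^\alpha$ for all $z$ in its support and $0<t\le1$. The uniform distribution is 1-regular, and Cantor distributions give every $\alpha\in(0,1)$.

**ASSUMPTION 3** The regressors are mutually independent. The first $d_0$ have a common $\alpha$-regular distribution, where $2^{d_0-1}\le K$. Any others take finitely many values. Also, $\Pr(|\epsilon|>t)\ge ct^{-p}$ for $t\ge1$.

Constants may now depend on these distributions.

**LEMMA 4** Suppose that Assumption 2 holds, $f\in\mathcal H$ and $r\le n$. Let $\mathcal V$ be the set of $u\in\Omega_r-f$ such that $\|u\|\le\delta$ and $|u|\le\eta$ on the support of the regressors. Then

$$E\sup_{u\in\mathcal V}|\langle\epsilon,u\rangle|\le C\delta\sqrt{nr\log n}+\theta(\eta)\,n^{1/p},$$

where $\theta(\eta)$ is finite, does not depend on $n$, $r$ or $\delta$, and tends to zero with $\eta$.

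**Proof** For $1\le m\le n$ and independent random signs $\xi_i$, let

$$W_m=E\sup_{u\in\mathcal V}\Big|\sum_{i\le m}\xi_iu(x_i)\Big|.$$

Put $H=r\log n$ and $\tau=\delta\sqrt{m/H}$. Let $u^\tau$ be $u$ clipped to $[-\tau,\tau]$.

By (7), $\mathcal V$ contains a uniform $1/n$-net with at most $e^{CH}$ elements. Bernstein's inequality on this net bounds the contribution of $u^\tau$ to $W_m$ by $C(\delta\sqrt{mH}+\tau H)+1$.

For the remainder, use the levels $\eta_l=U2^{-l}$. We have

$$|u-u^\tau|\le U/m+2\sum_l\eta_l\,1(|u|>\eta_l),$$

where the sum is over $1\le l\le\lceil\log_2m\rceil$ with $\eta_l\ge\tau/2$. Integrating Lemma 1(a) in $z$ and using Chebyshev's inequality gives

$$E\sup_{u\in\mathcal V}\#\{i\le m:|u(x_i)|>\eta_l\}\le8m\delta^2\eta_l^{-2}+C\eta_l^{-1}\log(m+1).$$

So the remainder contributes at most $Cm\delta^2/\tau+C\log^2(m+1)$. Trivially $W_m\le\eta m$. Together these bounds give

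$$W_m\le\omega(m):=C\delta\sqrt{mH}+\min\{\eta m,\,Cm^{1/(2p)}\}.$$

Now take $\xi_i$ to be the sign of $\epsilon_i$, and write

$$\langle\epsilon,u\rangle=\int_0^\infty\sum_{i:|\epsilon_i|>t}\xi_iu(x_i)\,dt.$$

Condition on the $|\epsilon_i|$ and use the concavity of $\omega$. The expected supremum is at most $\int_0^\infty\omega(n\Pr(|\epsilon|>t))\,dt$. Since $p>2$, the first part of $\omega$ contributes at most $C\delta\sqrt{nH}$. After rescaling $t$ by $n^{1/p}$, the second part contributes at most $n^{1/p}$ times

$$\theta(\eta)=C\int_0^\infty\min\{\eta t^{-p},t^{-1/2}\}\,dt.$$

This is finite, and it tends to zero with $\eta$ by dominated convergence. □

**THEOREM 5** Suppose that Assumption 2 holds and $r\asymp n^{1/(2q+1)}$.

(a) For every $f\in\mathcal F$,

$$\|\hat f_r-f\|=O_P\Big(n^{-q/(2q+1)}\sqrt{\log n}+n^{-1/2+1/(2p)}\Big).$$

(b) Suppose also that Assumption 3 holds, $f=0$ and $p<2q+1$. Put $s=\alpha d_0$, and suppose that $s\ge(2q+1)(1-1/p)$. Then for every $\beta>0$ there is a $c_\beta>0$ such that, for large $n$,

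$$\Pr\big(\|\hat f_r\|\ge c_\beta\,r^{-s/2}\big)\ge1-\beta.$$

**Proof** (a) Let $\delta_n$ be the stated rate and $\hat u=\hat f_r-f$. The inequality $\Gamma(\hat f_r)\ge\Gamma(f_r)$, together with (4) and Lemma 1(b), gives

$$n\|\hat u\|^2\le C|\langle\epsilon,\hat u\rangle|+O_P(n\delta_n^2).$$

Consider the shell $2^{j-1}\delta_n<\|u\|\le2^j\delta_n$, $j\ge1$. Lemma 4 with $\eta=U$ bounds the expected supremum of $|\langle\epsilon,u\rangle|$ there by $C2^jn\delta_n^2$. The supremum therefore reaches $c4^jn\delta_n^2$ with probability at most $C2^{-j}$. Summing over large $j$ proves (a).

(b) The condition on $s$ gives $nr^{-s}\le Cn^{1/p}$. We first build a spike at the largest error, and then show that no function of small norm can match its gain.

Let $I$ be the first index that maximizes $|\epsilon_i|$, and put $z=x_I$. With probability tending to one, $z_1,\ldots,z_{d_0}$ are at least $20/r$ from each other and from 0 and 1. Put $n_i=\lfloor rz_i\rfloor-3$. The intervals $T_i=[n_i-2,n_i+9]$ are then disjoint and lie in $[0,r]$.

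Define the ramp

$$\Lambda(u)=\int_{-\infty}^u\sum_{i=-2}^6B_2(t-i)\,dt.$$

This cubic spline rises from 0 to 9 on $[-2,9]$ and equals $u+1$ on $[0,7]$. Hence $\Lambda+\chi$ is also non-decreasing from 0 to 9. Let $M=9d_0^2$. For each $A\subset\{1,\ldots,d_0-1\}$, set

$$\varphi_A(u)=M\Lambda(u-n_{d_0})+\sum_{i<d_0}\Lambda(u-n_i)+\sum_{i\in A}\chi(u-n_i),\qquad \Psi_A(x)=\sum_{j\le d_0}\varphi_A(rx_j).$$

Let $g$ vanish at distance one or more from $\Psi_\emptyset(z)$, and put

$$h(x)=\sum_A(-1)^{|A|}g(\Psi_A(x)).$$

Since $\Psi_A(z)=\Psi_\emptyset(z)+|A|$, we have $h(z)=g(\Psi_\emptyset(z))$.

We claim that $h(x)=0$ unless every $T_i$ contains one of $rx_1,\ldots,rx_{d_0}$.

- If $T_i$ contains none of them and $i<d_0$, then adding $i$ to $A$ does not change $\Psi_A(x)$. The terms cancel in pairs.
- If $T_{d_0}$ contains none of them, then every $\Psi_A(x)$ lies in $[0,M]$ modulo $9M$. But $\Psi_\emptyset(z)$ lies in $[4M,6M]$ modulo $9M$, so every term vanishes.

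Because the $T_i$ are disjoint, it follows that $P(h\ne0)\le Cr^{-s}$.

To put $h$ in $\Omega_r$, let $V=9(M+d_0-1)$. Use the inner functions $\varphi_A(rt)/V$, with weight $1/d_0$ on each of the first $d_0$ regressors. Take the outer function $t\mapsto g(d_0Vt)$ to be a small constant times a cubic B-spline with knot spacing $\lfloor r/(5d_0V)\rfloor/r$. Place its knots at multiples of $1/r$, with $\Psi_\emptyset(z)/(d_0V)$ in the middle half of its support. Then $g$ has the required support, $h$ uses $2^{d_0-1}\le K$ terms, and $h(z)\ge c$.

For $0<\gamma\le1$ and the appropriate sign,

$$\Gamma(\pm\gamma h)\ge2c\gamma|\epsilon_I|-2\Big|\sum_{i\ne I}\epsilon_ih(x_i)\Big|-\gamma^2|h|_n^2.$$

The lower tail bound gives $n^{1/p}/|\epsilon_I|=O_P(1)$. The function $h$ depends only on $x_I$, so $|h|_n^2=O_P(1+nr^{-s})=O_P(n^{1/p})$. Given $x_I$ and all the $|\epsilon_i|$, the middle sum has mean zero and variance at most $Cr^{-s}\sum_i\epsilon_i^2$. It is therefore $O_P(n^{1/(2p)})$. Choosing $\gamma$ small, we obtain $c_2>0$ such that

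$$\Pr\big(\Gamma(\hat f_r)\ge c_2n^{1/p}\big)\ge1-\beta/2\quad\text{for large }n. \tag{9}$$

A cubic polynomial bounded by one on an interval of length $1/r$ has derivative at most $Cr$ there. So every $u\in\Omega_r$ has Lipschitz constant at most $Cr$. If $|u|>\eta$ at a support point of the regressors, regularity gives $\|u\|^2\ge c\eta^{2+s}r^{-s}$. Thus, for a small $c_\eta\in(0,1]$, the bound $\|u\|\le c_\eta r^{-s/2}$ forces $|u|\le\eta$ on the support. By Lemma 4,

$$E\sup\{\Gamma(u):u\in\Omega_r,\ \|u\|\le c_\eta r^{-s/2}\}\le C\sqrt{n^{1/p}\,r\log n}+2\theta(\eta)n^{1/p}.$$

The first term is $o(n^{1/p})$ because $p<2q+1$. For small $\eta$, Markov's inequality shows that this supremum is below $c_2n^{1/p}$ with probability at least $1-\beta/2$. Comparison with (9) proves (b). □

For an example, take $q=3$, four independent uniform regressors, and Student $t$ errors with $2<p\le7/3$ degrees of freedom. At $f=0$, the error of Lin-Supe is at least of order $n^{-2/7}$. Ordinary tensor-product spline regression attains $n^{-3/10}$ for every three times continuously differentiable function under these errors (Newey, 1997). Lin-Supe is then polynomially slower than the estimator it was designed to improve on.

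Neither term in Theorem 5(a) can be reduced in general. Normal errors satisfy Assumption 2, so Theorem 2 attains the first. For the second, let $p<2q+1$ and take

$$s=(2q+1)(1-1/p),\qquad d_0=\lceil s\rceil,\qquad \alpha=s/d_0.$$

Then $r^{-s/2}\asymp n^{-1/2+1/(2p)}$. Since $d_0\le6$, Assumption 3 can be met whenever $d\ge16$. For those $d$, Theorem 5(a) is the exact worst-case rate under Assumption 2, for every $p>2$.

## 5 Conclusion

Counting spline coefficients understates the flexibility of a sum of superpositions. With uniform regressors, normal errors and five unused terms, the effective number of parameters is of order $D_r$ in (2). This costs a logarithm at the prescribed number of knots, and a power of $n$ when generalized cross-validation searches widely. Heavy tails can cost a power of $n$ even at the prescribed number.

The logarithm belongs to the estimator and not to the model. The class $\mathcal F$ has uniform entropy at most $Ct^{-1/q}$. Under Assumption 1, least squares over its closure therefore attains $n^{-q/(2q+1)}$ in the sample norm (van de Geer, 2000, Theorem 9.1), and Lemma 1 transfers this rate to $L_2$. Bounding only the slopes of the inner functions does not help if slopes in $[1/4,7/4]$ remain allowed, since those are all that Theorem 1 uses.

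Our results are asymptotic, and they concern the global minimizer that defines Lin-Supe. They do not describe a local solution found by back-fitting. We also leave open whether the logarithm occurs when fewer than five terms are unused.
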